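# Analysis of Empirical Variational Bayesian Latent Dirichlet Allocation with Long Documents: Topic-Number Recovery and Collapse to Vector Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Dirichlet allocation (LDA) is often fitted by variational Bayesian (VB) learning with more topics than needed. One Dirichlet hyperparameter per topic is then learned, in the hope that the surplus disappears. We analyze when this empirical VB procedure finds the number of topics. We assume a fixed vocabulary, $H^*$ linearly independent true topics whose proportions have a regular density, and $M$ documents of $N$ words, where $N\to\infty$ and $M$ outgrows every power of $\log N$. We derive the global minimum of the free energy up to $o_p(M)$, and show that only two kinds of solution compete. If $M=o(N^{(H^*-1)/2}\log N)$, exactly $H^*$ topics carry all but a vanishing fraction of the words, even when $MN$ topics are offered. For larger corpora, a sharp transition occurs, provided that enough topics are offered and an explicit mean-field loss exceeds a quantization constant. Beyond the transition, the solution is a vector quantizer: it has of the order of $N^{(H^*-1)/2}$ topics, and almost every document uses only one. The condition on the loss holds whenever 30% of the word probability lies on stop words shared equally by all topics.

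## 1 Introduction

Latent Dirichlet allocation (LDA) [4] represents each document of a corpus as a mixture of topics. Its posterior is intractable, and variational Bayesian (VB) learning is a standard substitute. One attraction of VB learning is that it tends to switch off components that the data do not need. A user who does not know the number of topics can offer many, give each its own Dirichlet hyperparameter $\alpha_h$, and minimize the free energy over these as well. This is *empirical* VB (EVB) learning. Hyperparameter learning was part of the original LDA algorithm, and experiments show that it matters [1, 14]. We ask whether it finds the right number of topics.

Positive answers are known for other models. EVB recovers the rank in principal component analysis under a signal-strength condition [10]. The VB free energy selects regular models consistently [18]. For finite mixtures, the analysis begun in [16] has led to consistent selection among a bounded number of components [15], and recently to limit laws [12]. For LDA, there are risk bounds [11], an instability result for a Gaussian version of the model [5], and sharp bounds on the approximation error when the topics are known [19]. These three works do not treat the selection of topics by learned hyperparameters.

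The closest work, and our starting point, is that of Nakajima, Sato, Sugiyama, Watanabe and Kobayashi [9]. For a fixed number of offered topics and given symmetric hyperparameters, they studied the coefficient of $\log N$ in the VB free energy, and obtained thresholds between sparse and dense solutions. Once the hyperparameters are learned, this coefficient no longer determines the solution. As we will see, solutions with $H^*$ topics and with polynomially many topics share the same leading term.

In this paper, we compute the next term, for a fixed vocabulary, linearly independent true topics, and many long documents. The number of offered topics may be as large as the number of word occurrences, and the $\alpha_h$ are unrestricted. We need neither anchor words nor Dirichlet-distributed true proportions. We show that every competitive solution has one of two forms:

- an *admixture*, which has $H^*$ topics and pays a mean-field loss on each document;
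- a *vector quantizer*, which assigns each document to one of very many topics, and pays a rounding loss instead.

Theorem 1 gives both losses exactly, and Theorem 2 locates the transition between the two forms. EVB recovers the number of topics below the transition. Above it, when it exists, a larger corpus makes the answer wrong, even if the corpus was generated by LDA itself.

Several ingredients come from information theory. The quantized solution is an instance of strict minimum message length coding [13]. Its loss is a version of Zador's constant [6, 17], in the Lagrangian form of [7, 8]. Our uniform bounds follow the use of Kraft's inequality in [2]. The mean-field loss is a ratio of complete-data to observed-data information, as in regular models [18]. The main new step is a Kraft-type inequality for the mean-field free energy that is uniform in the number of topics (Lemma 2).

## 2 Formulation

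We write $\langle\cdot\rangle$ for expectation, $\|\cdot\|$ for the Euclidean norm, and KL for the Kullback–Leibler divergence. The positive constants $c,C$ may change from line to line.

### 2.1 Latent Dirichlet Allocation

There are $M$ documents of $N$ words each, over a vocabulary of size $L$. The $n$-th word of document $m$ is $l(m,n)$, and $v_m\in\mathbb R^L$ is the vector of relative word frequencies of that document. The model has $H$ topics, which are the columns $b_h$ of an $L\times H$ matrix $B$. The priors are

$$b_h\sim \mathrm{Dir}(\eta,\dots,\eta),\qquad \theta_m\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_H).$$

Each word occurrence draws a topic label from $\theta_m$, and then a word from that topic. We put $\alpha_0=\sum_h\alpha_h$, and order the topics so that $\alpha_1\ge\dots\ge\alpha_H$.

### 2.2 Empirical Variational Bayesian Learning

Let $\Theta$ collect the $\theta_m$, and let $z$ collect the topic labels. For $q=q(\Theta,B)\,q(z)$, the free energy and its minimum are

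$$F(\alpha,q)=\Big\langle\log\frac{q(\Theta,B)\,q(z)}{p(\text{words},z,\Theta,B\mid\alpha,\eta)}\Big\rangle_q,\qquad \widehat F=\inf_{\alpha\in(0,\infty)^H,\;q}F(\alpha,q).$$

Sending $\alpha_h$ to zero deletes topic $h$, so this minimization includes the comparison of all smaller models. The infimum need not be attained. We call any data-dependent $(\alpha,q)$ with $F\le\widehat F+o_p(M)$ an *EVB solution*.

Let $z_{m,n,h}$ be the probability under $q$ that occurrence $(m,n)$ has label $h$. The expected counts are

$$n_{m,h}=\sum_n z_{m,n,h},\qquad k_{l,h}=\sum_{(m,n):\,l(m,n)=l}z_{m,n,h},\qquad k_h=\sum_l k_{l,h}.$$

We normalize them as $\bar\theta_{m,h}=n_{m,h}/N$ and $\bar B_{l,h}=k_{l,h}/k_h$. If $k_h=0$, the column $\bar b_h$ is an arbitrary probability vector. We count topics by the words that they carry:

$$\widehat H_\varepsilon=\min\Big\{|J|:\ \sum_{h\in J}k_h\ge(1-\varepsilon)MN\Big\}.$$

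### 2.3 Asymptotic Setup

Given $\theta_m^*$, the words of document $m$ are drawn independently from $x_m=B^*\theta_m^*$. We put $d=H^*-1$, and assume the following throughout.

**(A1)** $L$, $\eta>0$ and $H^*\ge2$ are fixed. The fixed $L\times H^*$ topic matrix $B^*$ has linearly independent columns and no zero row.

**(A2)** The $\theta_m^*$ are independent, with a fixed density $p^*$ that is continuous and positive on the open simplex. The variables $\log p^*(\theta^*)$ and $\log\theta_h^*$ are integrable.

**(A3)** $N\to\infty$, $M/(\log N)^j\to\infty$ for every $j$, and $H^*\le H\le MN$. Moreover, one of the following holds:

- $M=o(N^{d/2}\log N)$ or $H=o(N^{d/2})$. In this case we set $\kappa=0$.
- $H/N^{d/2}\to\infty$ and $M/(N^{d/2}\log N)\to\kappa\in(0,\infty]$.

Dirichlet and logistic-normal proportions satisfy (A2).

Let $\mathcal P$ be the convex hull of the true topics, and call its affine hull the *true plane*. The Fisher norm $\|u\|_x^2=\sum_l u_l^2/x_l$ defines a $d$-dimensional volume on $\mathcal P$. Let $f$ be the density of $x=B^*\theta^*$ with respect to this volume. The volume element lies between $c\,d\theta$ and $\prod_h\theta_h^{-1/2}d\theta$ (see Appendix F). Hence $\langle|\log f|\rangle$ and $\langle1/f\rangle$ are finite.

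We measure the free energy from the baseline

$$S=S_0+M\Big(\frac d2\log N+\gamma-\langle\log f\rangle\Big),$$

where

$$S_0=-N\sum_{m,l}v_{m,l}\log v_{m,l},\qquad \gamma=\frac{L-1-d}2-\frac d2\log2\pi.$$

The baseline is the Laplace approximation to the negative log-probability of the corpus under its true law. The proofs do not use this interpretation.

## 3 Theoretical Analysis

We first write the free energy as a code length. We then reduce the candidate solutions to two, and compare them. All proofs are in the appendices.

### 3.1 Explicit Form of Free Energy

Define the nonnegative quantities

$$R_\alpha(\theta)=-\log\big\langle e^{-N\,\mathrm{KL}(\theta\|\theta')}\big\rangle_{\theta'\sim\mathrm{Dir}(\alpha)},\qquad R_m=R_\alpha(\bar\theta_m),$$

$$G_h=-\log\big\langle e^{-k_h\mathrm{KL}(\bar b_h\|b)}\big\rangle_{b\sim\mathrm{Dir}(\eta)},\qquad Q_m=N\,\mathrm{KL}(v_m\|\bar B\bar\theta_m).$$

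Here $R_m$ is the cost of the proportions of document $m$, $G_h$ is the cost of topic $h$, and $Q_m$ is the misfit.

**Lemma 1** *Every $(\alpha,q)$ satisfies*

$$F\ge S_0+\sum_m(R_m+Q_m)+\sum_hG_h.\tag{1}$$

*Conversely, let $B,\theta_1,\dots,\theta_M$ give the corpus positive likelihood. Then there is a $q$ with $z_{m,n,h}\propto B_{l(m,n),h}\theta_{m,h}$ such that*

$$F\le S_0+\sum_m\big(R_m+N\,\mathrm{KL}(v_m\|B\theta_m)\big)+\sum_hG_h.\tag{2}$$

### 3.2 Structure of the EVB Solution

For proportions $\theta$, let $J=\{h:N\theta_h>1\}$ be the set of topics in use, and let $s=\sum_{h\notin J}N\theta_h$ be the remaining count. We write $J_m$ and $s_m$ when $\theta=\bar\theta_m$. Let $\tau_h=\sum_{j\ge h}\alpha_j$. For a constant $\bar a\ge\alpha_0$, define

$$\sigma_\alpha(\theta)=\frac s4+(\log N)\sum_{h\notin J}\alpha_h+\sum_{h\in J,\ h\ne\min J}\Big(1+\frac12\log\frac{\bar a}{\tau_h}\Big).\tag{3}$$

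This quantity is large if a document ignores topics with appreciable $\alpha_h$, or mixes in a topic from the tail.

Partition the true plane into Euclidean cubes of side $N^{-1/2}$. We call the $O(N^{d/2})$ cubes that meet $\mathcal P$ *cells*.

**Lemma 2** *For every $\bar a$ there is a $C$ such that, for all large $N$, all $H$, all $B$, and all $\alpha$ with $\alpha_0\le\bar a$,*

$$\sum_{\text{cells }I}\ \sup_{x\in I,\ \theta}\exp\Big(\sigma_\alpha(\theta)-R_\alpha(\theta)-\frac N6\|x-B\theta\|^2\Big)\le C.$$

Thus the code still satisfies Kraft's inequality, up to a constant, after it is shortened by $\sigma_\alpha$. A competitive solution must therefore keep $\sigma_\alpha$ bounded on average.

The proofs use countably many events, each of probability tending to one. We call a sequence of corpora *typical* if it eventually lies in each of them. By the Borel–Cantelli lemma, every subsequence has a further subsequence that is almost surely typical. A limit that holds along all typical sequences therefore holds in probability.

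Let $\mathcal B$ be the set of $L\times H^*$ topic matrices whose convex hull contains $\mathcal P$.

**Lemma 3** *Suppose that $F(\alpha,q)\le S+CM$ along a typical sequence. Then $\alpha_0=O(1)$ and $\sum_m(s_m+Q_m)=O(M)$. Every subsequence has a further subsequence on which one of the following holds.*

*(A) We have $\alpha_h\to a_h>0$ for $h\le H^*$, and $\sum_{h>H^*}\alpha_h\to0$. The first $H^*$ columns of $\bar B$ converge to some $B\in\mathcal B$. All but $o(M)$ documents have $J_m=\{1,\dots,H^*\}$.*

*(Q) We have $\alpha_0\to0$, and all but $o(M)$ documents have $|J_m|=1$.*

*Case (Q) is impossible when $\kappa=0$.*

### 3.3 Asymptotic Free Energy

We now define the loss per document in each case. For $B\in\mathcal B$, let $\theta^B(x)$ be the solution of $B\theta=x$. The admixture loss is

$$\lambda_{\mathrm A}=\inf_{B\in\mathcal B,\ a\in(0,\infty)^{H^*}}\lambda(B,a),$$

$$\lambda(B,a)=\Big\langle\log f(x)-\log\mathrm{Dir}(\theta^B(x)\mid a)-\frac12\sum_h\log\theta_h^B(x)\Big\rangle.\tag{4}$$

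Each $\lambda(B,a)$ is finite. Indeed, $\theta^B(x)=A\theta^*$ for an invertible nonnegative matrix $A$, so $\theta_h^B(x)\ge c\min_j\theta_j^*$.

For the quantization loss, let $\mu_\ell$ be the product of the uniform law on $[0,\ell]^d$ and the standard Gaussian law on $\mathbb R^{L-1-d}$. A *pattern* consists of a side $\ell>0$, finitely many centers $c_h\in\mathbb R^{L-1}$, and weights $w_h\in\mathbb R$. Its cost function is $\phi(y)=\min_h(w_h+\frac12\|y-c_h\|^2)$. For a price $t\ge0$ per center, put

$$\psi(t)=\inf_{\text{patterns}}\Big\{\langle\phi\rangle_{\mu_\ell}+\ell^{-d}\sum_h(e^{-w_h}+t)\Big\}-1-\gamma.\tag{5}$$

The quantization loss is

$$\lambda_{\mathrm Q}(\kappa)=\Big\langle\psi\Big(\frac{L-1}{2\kappa f(x)}\Big)\Big\rangle,\qquad\lambda_{\mathrm Q}(0)=\infty,\qquad\lambda_{\mathrm Q}(\infty)=\psi(0).$$

**Lemma 4** *The function $\psi$ is continuous, strictly increasing, unbounded, and at most $C(1+t)$. Consequently, $\lambda_{\mathrm Q}$ decreases continuously and strictly from $\infty$ to $\psi(0)$. Moreover,*

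$$0<\psi(0)\le\min\Big\{\frac d2\log\frac{\pi e}6,\ \frac12\log(4d)\Big\}.\tag{6}$$

*For $d=1$,*

$$\psi(t)=\min_{\ell>0}\Big\{\frac12\log2\pi-\log\ell+\frac{\ell^2}{24}+\frac t\ell\Big\}.\tag{7}$$

**Theorem 1** *Under (A1)–(A3),*

$$\widehat F=S+M\min\{\lambda_{\mathrm A},\lambda_{\mathrm Q}(\kappa)\}+o_p(M).$$

### 3.4 The Number of Topics

**Theorem 2** *Under (A1)–(A3), every EVB solution has the following properties.*

*(a) Suppose that $\lambda_{\mathrm A}<\lambda_{\mathrm Q}(\kappa)$, which always holds when $\kappa=0$. There is an $\varepsilon_0>0$, depending only on the true model, such that*

$$\Pr(\widehat H_\varepsilon=H^*)\to1\qquad\text{for every }\varepsilon\in(0,\varepsilon_0).$$

*Moreover, $\sum_{h>H^*}\alpha_h\to0$ in probability.*

*(b) Suppose that $\lambda_{\mathrm A}>\lambda_{\mathrm Q}(\kappa)$. For every $\varepsilon\in(0,1)$, there are $c,C>0$ such that*

$$\Pr\big(cN^{d/2}\le\widehat H_\varepsilon\le CN^{d/2}\big)\to1.$$

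*Moreover, $\alpha_0\to0$ and $M^{-1}\sum_m\max_h\bar\theta_{m,h}\to1$ in probability.*

If $\lambda_{\mathrm A}>\psi(0)$, Lemma 4 gives a unique $\kappa_c\in(0,\infty)$ with $\lambda_{\mathrm Q}(\kappa_c)=\lambda_{\mathrm A}$. Table 1 shows the resulting phases.

**Table 1:** Number of topics found by EVB under (A1)–(A3).

| Offered topics | Admixture loss | Corpus size | $\widehat H_\varepsilon$ for small $\varepsilon$ |
|---|---|---|---|
| $H=o(N^{d/2})$ | any | any | $H^*$ |
| any | any | $M=o(N^{d/2}\log N)$ | $H^*$ |
| $H/N^{d/2}\to\infty$ | $\lambda_{\mathrm A}<\psi(0)$ | any $\kappa$ | $H^*$ |
| $H/N^{d/2}\to\infty$ | $\lambda_{\mathrm A}>\psi(0)$ | $\kappa<\kappa_c$ | $H^*$ |
| $H/N^{d/2}\to\infty$ | $\lambda_{\mathrm A}>\psi(0)$ | $\kappa>\kappa_c$ | of order $N^{d/2}$ |

Overlap between the topics is enough to cause the transition. Call a word a *stop word* if it has the same probability in all true topics.

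**Corollary 1** *Assume (A1) and (A2), and let the stop words have total probability $\rho$. Then $\lambda_{\mathrm A}\ge-\frac d2\log(1-\rho)$. In particular, $\lambda_{\mathrm A}>\psi(0)$, so that the transition exists, whenever*

$$\rho>1-\max\Big\{\frac6{\pi e},\ (4d)^{-1/d}\Big\}.$$

Thus $\rho\ge0.3$ suffices for every $H^*$ and every $p^*$, and the required share tends to zero as $H^*$ grows.

The failure also occurs at fixed document length. Suppose that $\lambda_{\mathrm A}>\psi(0)$, and fix $\varepsilon,\delta\in(0,1)$. Then there is a $C$ such that $\Pr(\widehat H_\varepsilon>H^*)\ge1-\delta$ whenever $N\ge C$, $M\ge CN^{d/2}\log N$ and $CN^{d/2}\le H\le MN$. Otherwise, a sequence of counterexamples would contradict Theorem 2(b) with $\kappa=\infty$.

## 4 Illustration

For two topics, the phase diagram can be computed in closed form. Suppose that the topics share stop words of total probability $\rho$, and have disjoint supports otherwise. Let $\theta^*\sim\mathrm{Dir}(\frac12,\frac12)$, so that the LDA model is correctly specified, and let $H/\sqrt N\to\infty$.

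Then $f=1/(\pi\sqrt{1-\rho})$ is constant. The true parameters attain the bound in Corollary 1, so $\lambda_{\mathrm A}=-\frac12\log(1-\rho)$. By Eq.(7), a finite $\kappa_c$ exists exactly when

$$\rho>1-\frac6{\pi e}\approx0.297.$$

The minimizer in Eq.(7) satisfies $t=\ell^3/12-\ell$. Therefore

$$\kappa_c=\frac{(L-1)\pi\sqrt{1-\rho}}{2(\ell^3/12-\ell)},$$

where $\ell>\sqrt{12}$ solves $\ell^2/8-\log\ell=1-\frac12\log(2\pi(1-\rho))$.

For $\rho=1/2$, the transition is at $M\approx1.81\,(L-1)\sqrt N\log N$. Below it, EVB finds two topics. Above it, EVB places of the order of $\sqrt N$ topics along the segment between them.

## 5 Conclusion

We determined the EVB free energy of LDA to order $M$, for long documents and a fixed vocabulary. Learning one hyperparameter per topic recovers the number of topics when $M=o(N^{(H^*-1)/2}\log N)$. This includes the limit $M/N=O(1)$ studied in [9], whenever $H^*\ge3$ or $H$ is fixed. For larger corpora, the criterion itself can fail. The mean-field loss is paid once per document, whereas the cost of a quantizer's topics is shared by the whole corpus.

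Our results concern near-global minimizers, and do not describe which local minimum an algorithm reaches. Surplus topics are shown to have a vanishing share of the words, which need not be exactly zero. We do not claim that the $H^*$ surviving topics equal the true ones. Growing vocabularies, a learned $\eta$, the number of topics at $\kappa=\kappa_c$, and large corpora with $H$ of the order of $N^{d/2}$ remain open.

## A Proof of Lemma 1

Fix the marginals $z_{m,n,h}$. The free energy is smallest when $q(z)$ is their product and $q(\Theta,B)$ is proportional to the prior times $\prod\theta_{m,h}^{n_{m,h}}\prod B_{l,h}^{k_{l,h}}$. Its value is then

$$\sum_mR_m+\sum_hG_h+\sum_{m,n,h}z_{m,n,h}\log\frac{z_{m,n,h}}{\bar B_{l(m,n),h}\bar\theta_{m,h}}.$$

The log-sum inequality over $h$ gives Eq.(1). Replacing $(\bar B,\bar\theta)$ by any $(B,\theta)$ can only increase the last sum. For the stated $z$, this gives Eq.(2). $\square$

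We record some estimates for later use. With $g(a,n)=\log\Gamma(a)-\log\Gamma(a+n)+n\log n-n$, we have

$$R_\alpha(\theta)=\sum_hg(\alpha_h,N\theta_h)-g(\alpha_0,N),\qquad G_h=\sum_lg(\eta,k_{l,h})-g(L\eta,k_h).$$

By Stirling's formula, uniformly for $0<a\le\bar a$ and $n\ge1$,

$$g(a,n)=\log\Gamma(a)+(\tfrac12-a)\log n-\tfrac12\log2\pi+O(1/n).\tag{8}$$

For $0\le n\le1$, log-convexity gives $\Gamma(a+n)\le\Gamma(a)a^n$. Hence

$$g(a,n)\ge n\log\frac n{ea}\ge n-ea.\tag{9}$$

For fixed $a$, we have $g(a,n)=(\frac12-a)\log(1+n)+O(1)$ for all $n\ge0$. Therefore

$$G_h\le C\log(MN),\qquad G_h=\frac{L-1}2\log k_h+O(1)\quad\text{if }k_h\ge1\text{ and }\min_l\bar B_{l,h}\ge c.\tag{10}$$

We also use Pinsker's inequality in the form $\mathrm{KL}(p\|p')\ge\frac12\|p-p'\|_1^2\ge\|p-p'\|^2$.

## B Proof of Lemma 2

For every $p\in\mathbb R^L$,

$$\sum_I\sup_{x\in I}e^{-N\|x-p\|^2/12}\le C.\tag{11}$$

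It suffices to bound the supremum over $\theta$ by $e^{-N}$ plus a mixture of such Gaussian functions with bounded total weight. Write $n_h=N\theta_h$.

If $J=\emptyset$, Eqs.(8) and (9) and the log-sum inequality give

$$R_\alpha(\theta)\ge N\log\frac N{e\alpha_0}-\log\frac{C\sqrt N}{\alpha_0}\ge2N$$

for large $N$. Since $\sigma_\alpha\le N/4+\bar a\log N$, these $\theta$ contribute at most $e^{-N}$.

Now let $J\ne\emptyset$. We apply Eq.(8) to $\alpha_0$ and to $h\in J$, apply Eq.(9) to $h\notin J$, and use $c/a\le\Gamma(a)\le C/a$. This gives

$$e^{-R_\alpha(\theta)}\le\frac{C\sqrt N}{\alpha_0}\,e^{-s}\,N^{-\sum_{h\notin J}\alpha_h}\prod_{h\in J}\frac{C\alpha_h}{\sqrt{n_h}}.\tag{12}$$

Let $h_0\in J$ have the largest count, and put $J'=J\setminus\{h_0\}$. Since $N\le(|J|+s)n_{h_0}$, we have $\sqrt{N/n_{h_0}}\le Ce^{|J|+s/4}$.

For $h\in J'$, round $n_h/\sqrt N$ to an adjacent integer $j_h$, independently and without bias. Put

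$$p=b_{h_0}+N^{-1/2}\sum_{h\in J'}j_h(b_h-b_{h_0}).$$

Because $\|b_h-b_{h_0}\|^2\le2$, the vector $B\theta-p$ has total variance at most $|J|/(2N)$, and its mean has norm at most $\sqrt2s/N$. Some rounding therefore satisfies $N\|B\theta-p\|^2\le|J|/2+2s$. For this rounding,

$$-\frac N6\|x-B\theta\|^2\le-\frac N{12}\|x-p\|^2+\frac{|J|}{12}+\frac s3.$$

Also $n_h^{-1/2}\le y(j_h)$, where $y(0)=y(1)=1$ and $y(j)=((j-1)\sqrt N)^{-1/2}$ for $j\ge2$. Combining these bounds with Eqs.(3) and (12), the exponential in the lemma is at most

$$C^{|J|}\,\frac{\alpha_{\min J}}{\alpha_0}\prod_{h\in J,\ h\ne\min J}\frac{\alpha_h}{\sqrt{\tau_h}}\ \prod_{h\in J'}y(j_h)\ \ e^{-N\|x-p\|^2/12}.$$

This expression depends on $\theta$ only through $J$, $h_0$ and the $j_h$, so we may sum over them. We have $\sum_{j\le\lceil\sqrt N\rceil}y(j)\le4$ and $\alpha_h/\sqrt{\tau_h}\le2(\sqrt{\tau_h}-\sqrt{\tau_{h+1}})$. The total weight is therefore at most

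$$C\sum_h\frac{\alpha_h}{\alpha_0}\prod_{h'}\Big(1+\frac{C\alpha_{h'}}{\sqrt{\tau_{h'}}}\Big)\le Ce^{2C\sqrt{\bar a}}.\qquad\square$$

## C Proof of Lemma 3

Define the excess costs

$$D_m=R_m+Q_m-\frac d2\log N,\qquad D=\sum_mD_m+\sum_hG_h.$$

By Eq.(1), the hypothesis implies $D\le CM$.

Let $f_0$ be the Lebesgue density of $x$ on the true plane, and put

$$\xi_m=\sqrt N(v_m-x_m),\qquad \zeta_m=1+\|\xi_m\|^2+|\log f_0(x_m)|.$$

We write $\omega(\delta)$ for a finite quantity that does not depend on $N$ and tends to zero with $\delta$. The $\zeta_m$ are uniformly integrable. Hence, with probability tending to one, their sum over any $\delta M$ documents is at most $\omega(\delta)M$.

### C.1 Rounding the Hyperparameters

Suppose that $\alpha_0\le\log^2N$. We construct an ordered vector $\alpha'\ge\alpha$, belonging to a nonrandom set $\mathcal A$, such that

$$R_{\alpha'}(\theta)\le R_\alpha(\theta)+C\quad\text{for all }\theta,\qquad\log|\mathcal A|=o(M).\tag{13}$$

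As a function of $\alpha$, $e^{-R_\alpha}$ is proportional to $\prod_h(\alpha_h)_{n_h}/(\alpha_0)_N$, where $(a)_n=\Gamma(a+n)/\Gamma(a)$ is nondecreasing in $a$.

First, if $\alpha_0<1/\log N$, we multiply $\alpha$ by $u=1/(\alpha_0\log N)$. The denominator grows by a factor of at most $Cu$. Since $(a)_n=\frac a{a+n}(1+a)_n$, the numerator grows by a factor of at least

$$\prod_h\Big(1+\frac{(u-1)n_h}{N+1}\Big)\ge\frac u2.$$

Second, let $\beta=\log^{-3}N$. We round each entry up to the grid $\{\beta(1+\beta)^j/(H\log N):j=0,1,\dots\}$. The numerator does not decrease. The sum $\alpha_0$ grows by a factor of at most $1+2\beta$. Hence the logarithm of the denominator grows by at most $2\beta(1+\alpha_0(1+\log N))\le C$.

Only $\nu=O(\log^3N\log(MN))$ grid values occur. Thus $|\mathcal A|\le(H+1)^\nu$, and (A3) gives Eq.(13). Note also that $\|\alpha'-\alpha\|_1\to0$.

### C.2 Uniform Lower Bounds

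Consider nonrandom functions $\sigma_{\alpha,B}(\theta,x)\ge0$, indexed by $B$ and by $\alpha$ in a subset of $\mathcal A$. Put

$$U_{\alpha,B}(I)=\sup_{x\in I,\ \theta}\exp\Big(\sigma_{\alpha,B}(\theta,x)-R_\alpha(\theta)-\frac N6\|x-B\theta\|^2\Big).$$

We call $\sigma$ *admissible* with constant $C_1$ if $\sum_IU_{\alpha,B}(I)\le C_1$ for all these $\alpha,B$ and all large $N$.

Since $\mathrm{KL}(\theta\|\theta')\ge\|B\theta-B\theta'\|^2$, every $\alpha$ satisfies

$$e^{-R_\alpha(\theta)-N\|x-B\theta\|^2/6}\le\big\langle e^{-N\|x-B\theta'\|^2/12}\big\rangle_{\theta'\sim\mathrm{Dir}(\alpha)}.\tag{14}$$

By Eq.(11), $\sigma=0$ is therefore admissible.

**Lemma 5** *Fix an admissible $\sigma$ and $\delta\in(0,1]$. With probability tending to one, the following hold for all $(\alpha,q)$ with $\alpha_0\le\log^2N$.*

*(i) If $\sigma_{\alpha',B}$ is defined, then*

$$D\ge\inf_B\sum_m\sigma_{\alpha',B}(\bar\theta_m,x_m)+\frac12\sum_mQ_m-CM,$$

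*where $C$ depends on $\sigma$ only through $C_1$.*

*(ii) Every set $\mathcal M$ of at most $\delta M$ documents satisfies $\sum_{m\in\mathcal M}D_m+\sum_hG_h\ge-\omega(\delta)M$. If $\kappa>0$, the term $\sum_hG_h$ may be omitted.*

*(iii) There is a constant $C_0$ with the following property. If $K$ topics have $k_h\ge N/2$, and their $\bar b_h$ are pairwise more than $2C_0N^{-1/2}$ apart, then $D\ge K\log\frac K{2e\nu}-CM$.*

*(iv) For some $c>0$ depending on $\delta$, no collection of at most $c\min\{M,N^{d/2}\}$ cells contains $\delta M$ of the $x_m$.*

**Proof.** Let $I_m$ be the cell containing $x_m$. Consider the prior average

$$Y_\alpha=\Big\langle\prod_m\Big(1+\frac{\delta N^{d/2}U_{\alpha,B}(I_m)}{f_0(x_m)}\Big)\Big\rangle_{p(B\mid\eta)}.$$

Its expectation over the corpus is at most $e^{C_1\delta M}$. By Markov's inequality and Eq.(13), with probability tending to one, $Y_\alpha\le e^{(C_1+1)\delta M}$ for all the indices $\alpha$ simultaneously.

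For every $B$, Pinsker's inequality and convexity give

$$\frac N6\|x_m-B\bar\theta_m\|^2\le\frac12\Big(\|\xi_m\|^2+Q_m+\sum_hn_{m,h}\mathrm{KL}(\bar b_h\|b_h)\Big).\tag{15}$$

In the product defining $Y_{\alpha'}$, keep the second summand for $m\in\mathcal M$, and the first summand otherwise. Evaluate the supremum in $U$ at $(\bar\theta_m,x_m)$, and use Eqs.(13) and (15). The remaining factor that depends on $B$ is at least $\prod_he^{-k_h\mathrm{KL}(\bar b_h\|b_h)}$, whose prior average is $e^{-\sum_hG_h}$. We obtain

$$\sum_{m\in\mathcal M}D_m+\sum_hG_h\ge\inf_B\sum_{m\in\mathcal M}\sigma_{\alpha',B}(\bar\theta_m,x_m)+\sum_{m\in\mathcal M}\Big(\frac{Q_m}2-C\zeta_m+\log\delta\Big)-(C_1+1)\delta M.\tag{16}$$

Taking $\delta=1$ proves (i). Taking $\sigma=0$ proves the first part of (ii).

For the second part, take $\sigma=0$ and $B=\bar B$. Let $p$ be the empirical distribution of the cells $I_m$ with $m\in\mathcal M$. It maximizes the likelihood of these cells, so

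$$\prod_{m\in\mathcal M}U_{\alpha',\bar B}(I_m)\le\prod_{m\in\mathcal M}C_1p(I_m).$$

If $\kappa>0$, there are $o(M)$ cells, and hence $e^{o(M)}$ possible distributions $p$. For each fixed $p$, the product $\prod_m(1+\delta N^{d/2}p(I_m)/f_0(x_m))$ has mean at most $e^{\delta M}$. Markov's inequality and a union bound over $p$ now give Eq.(16) without $\sum_hG_h$.

For (iii), we use the familiar fact that VB ignores relabelings of the components [3, Section 10.2.4]. Take $\sigma=0$ and $\delta=1$. Let $\mathcal E$ be the event that $\|b_h-\bar b_h\|\le C_0N^{-1/2}$ for all $K$ topics.

The prior tilted by $e^{-k_h\mathrm{KL}(\bar b_h\|b_h)}$ is $\mathrm{Dir}(\eta+k_{\cdot,h})$, under which $\langle\|b_h-\bar b_h\|^2\rangle\le C/k_h$. For large $C_0$, restricting the average above to $\mathcal E$ therefore loses a factor of at most $2^K$.

At least $K!/\nu^K$ permutations of the $K$ topics preserve $\alpha'$. They preserve the prior and the integrand of $Y_{\alpha'}$, and they map $\mathcal E$ to disjoint events. We may thus add $\log(K!/(2\nu)^K)$ to the right-hand side of Eq.(16), which proves (iii).

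For (iv), let $j=\lfloor c\min\{M,N^{d/2}\}\rfloor$ with $c<\delta/2$. If the claim fails, the cells of some $j$ documents contain at least $\delta M/2$ other documents. Those cells have total volume at most $c$, and hence probability at most $\omega(c)$. A union bound over both sets of documents gives a failure probability of at most $4^M\omega(c)^{\delta M/2}$. This tends to zero for small $c$. $\square$

### C.3 Boundedness of $\alpha_0$

The law of $x$ has no atoms. Hence there is an $r\in(0,1)$ such that, with probability tending to one, no ball of radius $2r$ contains more than half of the $x_m$.

Put $p=B\alpha/\alpha_0$. For $\theta'\sim\mathrm{Dir}(\alpha)$,

$$\Pr(\|B\theta'-p\|>r)\le2Le^{-c_1\alpha_0},\qquad c_1=\frac{r^2}{16L}.\tag{17}$$

To see this, write $\theta'$ as normalized independent Gamma variables $\Gamma_h$ with shapes $\alpha_h$. Let $r'=r/\sqrt L$ and $u_h=\pm(B_{l,h}-p_l)-r'$. Since $|u_h|\le2$,

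$$\Pr\Big(\sum_hu_h\Gamma_h>0\Big)\le\prod_h(1-r'u_h/8)^{-\alpha_h}\le e^{-\alpha_0r'^2/16}.$$

A union bound over $l$ and the sign gives Eq.(17).

Suppose first that $\alpha_0>\log^2N$. Apply Eqs.(14), (15) and (17) with $B=\bar B$. At least half of the documents satisfy $R_m+Q_m+\zeta_m\ge c\log^2N$. All terms in Eq.(1) are nonnegative, so this contradicts $D\le CM$.

Suppose next that $a<\alpha_0\le\log^2N$ for a constant $a$. For the members of $\mathcal A$ whose sum exceeds $a$, take

$$\sigma=c_1a\,\mathbf 1\{\|x-p\|>2r\}.$$

Split the average in Eq.(14) according to the event in Eq.(17). This gives $\sum_IU(I)\le C+Ce^{c_1a}N^{d/2}e^{-Nr^2/12}$, so $\sigma$ is admissible with a constant independent of $a$. Lemma 5(i) yields $D\ge(c_1a/2-C)M$, which is impossible for large $a$. Thus $\alpha_0=O(1)$.

### C.4 The Two Cases

Choose a constant $\bar a\ge\alpha_0'$. By Lemma 2, the function in Eq.(3) is admissible. With $\sigma_m=\sigma_{\alpha'}(\bar\theta_m)$, Lemma 5(i) gives

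$$\sum_m(\sigma_m+Q_m+\zeta_m)\le CM.\tag{18}$$

Call a document *$T$-good* if $\sigma_m+Q_m+\zeta_m\le T$. All but $CM/T$ documents are $T$-good. For such a document, $s_m\le4T$ and $\|x_m-\bar B\bar\theta_m\|\le2\sqrt{T/N}$.

We pass to a subsequence on which $\alpha_0$, each $\alpha_h$ and each $\bar b_h$ converge.

**When $\alpha_0\to0$**

Every term of the last sum in Eq.(3) tends to infinity. For large $N$, each $T$-good document therefore has $J_m=\{h(m)\}$ for a single topic $h(m)$, and

$$\|\bar B\bar\theta_m-\bar b_{h(m)}\|=O(N^{-1}),\qquad\|x_m-\bar b_{h(m)}\|=O(N^{-1/2}).\tag{19}$$

Since $T$ is arbitrary, (Q) holds.

Now fix $T$ so that at least half of the documents are $T$-good. Among their topics $h(m)$, choose a maximal family that is separated as in Lemma 5(iii), and let $K$ be its size. By Eq.(19), these documents lie in $O(K)$ cells. Lemma 5(iv) gives $K\ge c\min\{M,N^{d/2}\}$.

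Suppose that $M=o(N^{d/2}\log N)$. Then $\nu=O(\log^4N)$, and so $M^{-1}K\log(K/(2e\nu))\to\infty$. This contradicts Lemma 5(iii). If instead $H=o(N^{d/2})$, then $K\le H$ forces $M=o(N^{d/2})$, which has just been excluded. Hence $\kappa>0$.

**When $\alpha_0$ has a positive limit**

By Eq.(18), some document has $\sigma_m\le C$. By Eq.(3), a bounded number of topics then carries all of $\alpha_0'$ except $O(1/\log N)$. Thus the number $K$ of positive limits $a_h=\lim\alpha_h$ is finite, and $\sum_{h>K}\alpha'_h\to0$.

For large $N$, every $T$-good document has $J_m=\{1,\dots,K\}$. Indeed, omitting one of these topics makes the second term of Eq.(3) diverge, and adding another makes the third term diverge.

All $T$-good $x_m$ are therefore within $o(1)$ of the convex hull of the limits $b_1,\dots,b_K$. Letting $T\to\infty$ shows that this hull has probability one. It thus contains $\mathcal P$, and $K\ge d+1$.

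Suppose that $K>d+1$. The affine hull of any $d$ of the $b_h$ has probability zero. Hence, for suitable $T$ and $c$, at least half of the documents are $T$-good and at distance at least $c$ from all such hulls. Each of these documents has at least $d+1$ counts of order $N$. By Eqs.(8) and (9),

$$R_m\ge\sum_{h\le K}\Big(\frac12\log n_{m,h}+\alpha_h\log\frac N{n_{m,h}}\Big)-\frac12\log N-C.$$

Here $d+1$ summands are at least $\frac12\log N-C$, and each of the others is at least $\min\{\frac12,\alpha_h\}\log N$. So $D_m\ge c\log N$ for half of the documents. Applying Lemma 5(ii) to the rest contradicts $D\le CM$. Thus $K=H^*$, and (A) holds. $\square$

## D Proof of Lemma 4

One center at the midpoint of the cube, with $w=-d\log\ell$, gives

$$\psi(t)\le\frac d2\log2\pi-d\log\ell+\frac{d\ell^2}{24}+\frac t{\ell^d}.\tag{20}$$

Taking $\ell^2=12$ yields the linear bound on $\psi$ and the first upper bound in Eq.(6).

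For the second upper bound, we use Zador's random-coding bound [17]. It states that, as $K\to\infty$, there are $K$ points that quantize the uniform law on $[0,1]^d$ with mean squared error at most $(\chi+o(1))K^{-2/d}$, where $\chi=\Gamma(1+2/d)\Gamma(1+d/2)^{2/d}/\pi$. Scale these points to side $\ell$, take $w_h=\log(K/\ell^d)$, and optimize over $\ell$. For $d\ge2$, we have $\Gamma(1+2/d)\le1$, so Stirling's bound gives

$$\psi(0)\le\frac d2\log\frac{2\pi e\chi}d\le\frac12\log(\pi d)+\frac1{6d}\le\frac12\log(4d).$$

For $d=1$, the first upper bound is already the smaller one.

For the lower bound, we adapt the sphere bound of quantization theory. Let $\mathcal S_V\subset\mathbb R^d$ be the centered ball of volume $V$, and put

$$b(t)=\min_{V>0}\Big\{\frac1V\int_{\mathcal S_V}\frac{\|u\|^2}2\,du-\log V+\frac tV\Big\}.$$

For every real $r$, this definition gives

$$\int_{\mathbb R^d}\Big(r-\frac{\|u\|^2}2\Big)_+du\le t+\sup_VV\big(r-b(t)-\log V\big)=t+e^{r-b(t)-1}.\tag{21}$$

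Split $y=(y',y'')$ and $c_h=(c_h',c_h'')$ into the uniform and Gaussian coordinates. The variable $X_h=\frac12\|c_h''\|^2-c_h''\cdot y''$ satisfies $\langle e^{-X_h}\rangle=1$. Pointwise,

$$\phi(y)-\frac{\|y''\|^2}2\ge b(t)+1-\sum_h\Big(b(t)+1-w_h-X_h-\frac{\|y'-c_h'\|^2}2\Big)_+.$$

By Eq.(21), the mean of the last sum is at most $\ell^{-d}\sum_h(t+e^{-w_h})$. Hence $\psi(t)\ge b(t)+\frac d2\log2\pi$.

This lower bound tends to infinity with $t$. At $t=0$, it is the KL divergence of a uniform law on a ball from the standard Gaussian, and so is positive. For $d=1$, it matches Eq.(20), which proves Eq.(7).

Finally, $\psi$ is an infimum of increasing affine functions. It is therefore concave, nondecreasing, and continuous on $[0,\infty)$. Being unbounded, it is strictly increasing. The claims on $\lambda_{\mathrm Q}$ follow from $\langle1/f\rangle<\infty$, by dominated and monotone convergence. $\square$

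## E Proof of Theorem 1

We prove matching upper and lower bounds in each case of Lemma 3. Fix a small $\delta>0$, and choose $\mathcal K=\{B^*\theta:\min_h\theta_h\ge c\}$ with probability at least $1-\delta/2$. On $\mathcal K$, the function $f$ and the coordinates of $x$ are bounded above and away from zero. Errors written $\omega(1/T)$ or $\omega(\varepsilon)$ may depend on parameters chosen earlier.

### E.1 Admixture Solutions

Among vectors with zero sum, let $\Pi_m$ be the $\|\cdot\|_{x_m}$-orthogonal projection onto the complement of the directions of the true plane. Given $x_m$, the vector $\xi_m$ has mean zero and identity covariance in this norm. Hence

$$\big\langle\|\Pi_m\xi_m\|_{x_m}^2\big\rangle=L-1-d.\tag{22}$$

Put $\Lambda(x)=-\log\mathrm{Dir}(\theta^B(x)\mid a)-\frac12\sum_h\log\theta_h^B(x)$, so that $\lambda(B,a)=\langle\Lambda+\log f\rangle$.

**Upper bound**

Fix $B\in\mathcal B$ and $a$. Give the other $H-H^*$ topics no words, and let their hyperparameters tend to zero. We apply Eq.(2).

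If $x_m\in\mathcal K$ and $\|\xi_m\|\le N^{1/10}$, let $B\theta_m$ be the $\|\cdot\|_{x_m}$-projection of $v_m$ onto the true plane. Then $\bar\theta_m=\theta^B(x_m)+o(1)$. Eq.(8) and Taylor expansion give

$$R_m+N\,\mathrm{KL}(v_m\|B\theta_m)=\frac d2\log\frac N{2\pi}+\Lambda(x_m)+\frac12\|\Pi_m\xi_m\|_{x_m}^2+o(1).\tag{23}$$

For the other documents, take $\theta_m=\theta^B(x_m)$. The left-hand side of Eq.(23), minus $\frac d2\log N$, is then at most

$$C+N\,\mathrm{KL}(v_m\|x_m)+C\sum_h\log\frac{1+N}{1+n_{m,h}}.\tag{24}$$

For $x_m\in\mathcal K$, this is $O(N)$, and $\Pr(\|\xi_m\|>N^{1/10})\le Ce^{-cN^{1/5}}$. These documents are negligible.

For $x_m\notin\mathcal K$, condition on $x_m$. The $\chi^2$ bound gives $\langle N\,\mathrm{KL}(v_m\|x_m)\rangle\le L-1$. The count $n_{m,h}$ is a sum of $N$ independent variables in $[0,1]$, each with mean $\theta_{m,h}$. Therefore

$$\Big\langle\frac1{1+n_{m,h}}\Big\rangle=\int_0^1\langle u^{n_{m,h}}\rangle\,du\le\int_0^1\big(1-\theta_{m,h}(1-u)\big)^Ndu\le\frac1{(N+1)\theta_{m,h}}.$$

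By Jensen's inequality, Eq.(24) has conditional mean at most $C+C\sum_h|\log\theta_h^B(x_m)|$, which is integrable. The expected total over $x_m\notin\mathcal K$ is thus $\omega(\delta)M$.

Apply Markov's inequality to this total, and the law of large numbers to Eq.(23). Letting $\delta\to0$ and optimizing over $(B,a)$ gives

$$\widehat F\le S+M\lambda_{\mathrm A}+o_p(M).\tag{25}$$

**Lower bound**

Assume case (A), with limit $(B,a)$. Keep the $T$-good documents that have $x_m\in\mathcal K$. For these, $\bar\theta_{m,h}=\theta_h^B(x_m)+o(1)$ for $h\le H^*$. Eqs.(8) and (9), together with $\alpha_0\ge\sum_{h\le H^*}\alpha_h$, give

$$R_m\ge\frac d2\log\frac N{2\pi}+\Lambda(x_m)-o(1).$$

The affine hull of $\bar b_1,\dots,\bar b_{H^*}$ is a graph $\{y+N^{-1/2}Ey\}$ over the true plane. Here $E$ is linear on the span of $B^*$, its values have zero sum and are Euclidean-orthogonal to the directions of the plane, and $\|E\|=o(\sqrt N)$.

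For a kept document, $\bar B\bar\theta_m$ is within $O(N^{-1})$ of this graph, and within $O(N^{-1/2})$ of $x_m$. Consequently,

$$Q_m\ge\frac12\|\Pi_m(\xi_m-Ex_m)\|_{x_m}^2-o(1).$$

We expand the square and sum over the kept documents.

- The cross term is a linear function of $E$, and its coefficients are sums of centered variables. Over all documents in $\mathcal K$, these sums are $o(M)$. By the Cauchy–Schwarz inequality, omitting $CM/T$ documents changes them by at most $\omega(1/T)M$.
- The quadratic term is at least $\frac12\sum\|Ex_m\|^2\ge cM\|E\|^2$. Here we use $\|\cdot\|_x\ge\|\cdot\|$, and the facts that at least half of the documents are kept and that every hyperplane of the true plane has probability zero.

Minimizing over $\|E\|$ and using Eq.(22), we get

$$\sum_{\text{kept}}Q_m\ge M\Big(\frac{L-1-d}2-\omega(\delta)-\omega(1/T)-o(1)\Big).$$

Lemma 5(ii) bounds the contribution of the remaining documents together with $\sum_hG_h$. Letting $T\to\infty$ and then $\delta\to0$ gives

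$$\liminf\,(F-S)/M\ge\lambda(B,a)\ge\lambda_{\mathrm A}.\tag{26}$$

### E.2 Quantized Solutions

Here $\kappa>0$, so $M/N^{d/2}\to\infty$.

**Local coordinates**

For $\varepsilon>0$, Vitali's covering theorem gives finitely many disjoint closed sets $W_j\subset\mathcal K$ of total probability at least $1-\delta$. Each $W_j$ is a cube of side $\varepsilon_j\le\varepsilon$ for the Fisher norm at one of its points. Put

$$P_j=\Pr(x\in W_j),\qquad f_j=\frac{P_j}{\varepsilon_j^d},\qquad\ell_j=\varepsilon_j\sqrt N,\qquad t_j=\frac{L-1}{2\kappa f_j}.$$

Then $|f/f_j-1|\le\omega(\varepsilon)$ on $W_j$. For $\kappa<\infty$, we also have

$$\frac{L-1}2\log N=(1+o(1))\,MP_jt_j\ell_j^{-d}.\tag{27}$$

Let $\Phi_j$ be an affine map from $\{u:\sum_lu_l=1\}$ to $\mathbb R^{L-1}$ that multiplies distances in this Fisher norm by $\sqrt N$, and sends $W_j$ to $[0,\ell_j]^d\times\{0\}$. For $x_m\in W_j$, put $Z_m=\Phi_j(v_m)$. We need the following fact.

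> (\*) The law of $Z_m$ given $x_m\in W_j$ is within $\omega(\varepsilon)+o(1)$ of $\mu_{\ell_j}$ in bounded-Lipschitz distance. The same holds, in probability, for the empirical law of these $Z_m$.

Indeed, $\Phi_j(x_m)$ is uniform up to $\omega(\varepsilon)$ in total variation. By the central limit theorem, $Z_m-\Phi_j(x_m)$ is standard Gaussian up to $\omega(\varepsilon)+o(1)$, uniformly in $x_m$. Adding a standard Gaussian vector to the uniform law on $[0,\ell_j]^d$ changes that law by $o(1)$ in total variation. This proves the first claim.

For the second claim, fix $u>0$. All but probability $u$ of the law of $Z_m$ lies in $O(N^{d/2})=o(M)$ cubes of side $u$. The empirical histogram on these cubes therefore has $\ell_1$ error $o_p(1)$. Letting $u\to0$ proves (\*).

**Upper bound**

We assign each document wholly to one topic $h(m)$, and let $\alpha$ tend to zero in proportion to weights $\pi_h$ with $\sum_h\pi_h\le1$. In the limit, $R_m\le-\log\pi_{h(m)}$. It remains to choose the topics and weights in Eq.(2).

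The $t_j$ lie in a compact interval determined by $\mathcal K$. Before choosing $\varepsilon$, fix finitely many patterns such that, for every $t$ in this interval, one of them is $\delta$-optimal in Eq.(5). Optimizing a common shift of the weights, we may assume that $\sum_he^{-w_h}=\ell^d$ in each pattern.

Cover $[0,\ell_j]^d$ by translates of the pattern for $t_j$. Each resulting center defines a topic and a weight,

$$b_h=\Phi_j^{-1}(c_h),\qquad\pi_h=(1-2\delta)f_jN^{-d/2}e^{-w_h}.$$

For large $N$, the $b_h$ are positive probability vectors, and the $\pi_h$ sum to at most $1-\delta$.

Assign a document in $W_j$ to the center that attains $\phi(Z_m)$. Then $\|Z_m-c_{h(m)}\|^2\le C(1+\|\xi_m\|^2)$, which is uniformly integrable. Moreover, $\min\{T,\phi\}$ is bounded and Lipschitz uniformly in $N$, for each $T$. Taylor expansion and (\*) therefore show that the conditional mean of

$$-\log\pi_{h(m)}+N\,\mathrm{KL}(v_m\|b_{h(m)})-\frac d2\log N\tag{28}$$

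is at most $\langle\phi\rangle_{\mu_\ell}-\log f_j+\omega(\delta)+\omega(\varepsilon)+o(1)$. Here $\langle\phi\rangle_{\mu_\ell}$ is the mean cost of the chosen pattern. The law of large numbers applies to these terms.

There are $K=O(N^{d/2})$ such topics. If $\kappa=\infty$, Eq.(10) shows that their total cost is $o(M)$. If $\kappa<\infty$, then $M$ is polynomial in $N$. With probability tending to one, all the $v_m$ concerned are then bounded away from the boundary of the simplex. Summing over the nonempty topics,

$$\sum_h\log\frac{k_h}N\le K\log\Big(1+\frac MK\Big)=o(M).$$

So the total cost is at most $K\frac{L-1}2\log N+o(M)$. By Eq.(27), this supplies the price term in Eq.(5).

For a document outside the cubes, put $u=\delta^{-1/4}N^{-1/2}$ and $\theta_h^+=u^2\lceil\sqrt{\theta_h^*}/u\rceil^2$. Assign it to the topic $B^*\theta'$, where $\theta'=\theta^+/\sum_h\theta_h^+$. We have

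$$\mathrm{KL}(\theta^*\|\theta')\le\sum_h\frac{(\theta_h^+-\theta_h^*)^2}{\theta_h^+}\le4H^*u^2.$$

The integer vectors used here lie within $O(1)$ of a sphere of radius $1/u$, so there are at most $Cu^{-d}$ such topics. We give them equal weights with sum $\delta$. Their total cost is at most $C\delta^{d/4}N^{d/2}\log(MN)\le\omega(\delta)M$.

For these documents, Eq.(28) is bounded by a nonnegative variable with conditional mean at most $\log(C/\delta)+L+4H^*\delta^{-1/2}$. They occur with probability at most $\delta$, so their expected total is $\omega(\delta)M$.

The construction uses $O(N^{d/2})\le H$ topics. With probability $1-\omega(\delta)-o(1)$, it gives

$$\frac{\widehat F-S_0}M-\frac d2\log N\le\sum_jP_j\big(\psi(t_j)+\gamma-\log f_j\big)+\omega(\delta)+\omega(\varepsilon).$$

Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain

$$\widehat F\le S+M\lambda_{\mathrm Q}(\kappa)+o_p(M).\tag{29}$$

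**Lower bound**

We first show that the cost in Eq.(5) may be capped. There is a $T_0\ge1$, depending only on $\delta$, $d$ and $L$, such that every pattern with large $\ell$ satisfies

$$\langle\min\{T_0,\phi\}\rangle_{\mu_\ell}+\ell^{-d}\sum_h(e^{-w_h}+t)\ge\psi(t)+1+\gamma-\delta(2+t).\tag{30}$$

To see this, add centers of weight zero on a grid of spacing $2\delta^{-1/d}$ in $[0,\ell]^d\times\{0\}$. There are at most $\delta\ell^d$ of them. The new cost function is at most

$$\min\{T_0,\phi\}+\Big(2d\delta^{-2/d}+\frac12\|y''\|^2-T_0\Big)_+.$$

The last term has mean at most $\delta$ for large $T_0$, which proves Eq.(30). The argument also covers a pattern with no centers, for which $\phi=\infty$.

Now assume case (Q), and put $\pi_h=\alpha_h/\alpha_0$. For a $T$-good document, Eqs.(8) and (9) give

$$R_m\ge-\log\pi_{h(m)}-o(1).\tag{31}$$

Choose $T$ so that at most $\delta M/T_0$ documents are not $T$-good. At most $N^{d/2}/T'$ topics have $\pi_h>T'N^{-d/2}$. By Eq.(19) and Lemma 5(iv), they serve at most $\delta M/T_0$ good documents if $T'$ is large.

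Having fixed $T$ and $T'$, choose $\varepsilon$ and the cubes. Keep the $T$-good documents that lie in a cube and have $\pi_{h(m)}\le T'N^{-d/2}$.

The topics of the kept documents in $W_j$ form a pattern of side $\ell_j$, with

$$c_h=\Phi_j(\bar b_h),\qquad w_h=-\log(\pi_hN^{d/2}/f_j).$$

Let $\phi_j$ be its cost function. By Eq.(19), no topic belongs to two of these patterns when $N$ is large. Eq.(31) and Taylor expansion show that each kept document in $W_j$ satisfies

$$D_m\ge\min\{T_0,\phi_j(Z_m)\}-\log f_j-\omega(\varepsilon)-o(1).$$

The weights $w_h$ are bounded below. Hence $\min\{T_0,\phi_j\}$ is bounded and Lipschitz, with constants independent of $N$, $\varepsilon$ and the solution. We may therefore apply (\*), although $\phi_j$ depends on the data.

The discarded documents inside the cubes contribute at most $2\delta M$ to the sum of the capped costs. Lemma 5(ii), in the form without $\sum_hG_h$, bounds the sum of $D_m$ over all discarded documents. Thus

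$$\frac1M\sum_mD_m\ge\sum_jP_j\big(\langle\min\{T_0,\phi_j\}\rangle_{\mu_{\ell_j}}-\log f_j\big)-\omega(\delta)-\omega(\varepsilon)-o(1).\tag{32}$$

With the inner sums running over the pattern of $W_j$, we also have

$$\sum_jP_j\ell_j^{-d}\sum_he^{-w_h}\le\sum_h\pi_h=1,\qquad(1-o(1))\sum_jP_j\ell_j^{-d}\sum_ht_j\le\frac1M\sum_hG_h.$$

The second inequality follows from Eqs.(10) and (27), and is trivial for $\kappa=\infty$.

Insert Eq.(30), with $t=(1-o(1))t_j$, into Eq.(32), and use these two inequalities. The sum $\sum_jP_jt_j$ is bounded, because $\langle1/f\rangle<\infty$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives

$$\liminf\,(F-S)/M\ge\lambda_{\mathrm Q}(\kappa).\tag{33}$$

### E.3 Summary of Results

Eqs.(25) and (29) give the upper bound in the theorem. In particular, Lemma 3 applies to every EVB solution. Eqs.(26) and (33) give the matching lower bound in its two cases. $\square$

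## F Proof of Theorem 2 and Corollary 1

We work along a typical sequence.

**When $\lambda_{\mathrm A}<\lambda_{\mathrm Q}(\kappa)$**

Lemma 3, Theorem 1 and Eq.(33) exclude case (Q). In case (A), the topics $h>H^*$ carry at most $\sum_ms_m+o(MN)=o(MN)$ words.

For $h\le H^*$, the share $k_h/(MN)$ tends to $(A\langle\theta^*\rangle)_h$, where $B^*=BA$. The operator norm of $B$ is at most $\sqrt{H^*}$. Hence each row of the nonnegative matrix $A$ has norm at least $\sigma_{\min}(B^*)/\sqrt{H^*}$, where $\sigma_{\min}$ denotes the least singular value. The limiting shares are therefore at least some $\varepsilon_0>0$ that depends only on the true model. This proves (a).

**When $\lambda_{\mathrm A}>\lambda_{\mathrm Q}(\kappa)$**

Theorem 1 and Eq.(26) exclude case (A). The claims on $\alpha_0$ and $\bar\theta_m$ then follow from Lemma 3.

Take $\delta<(1-\varepsilon)/2$, and choose $T$ so that all but $\delta M$ documents are $T$-good. By Eq.(19) and Lemma 5(iv), any $cN^{d/2}$ topics serve at most $\delta M$ good documents, if $c$ is small. They then carry at most $(2\delta+o(1))MN$ words. This proves the lower bound on $\widehat H_\varepsilon$.

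For the upper bound, apply Lemma 5(ii), without $\sum_hG_h$, to the documents with $D_m<0$. This gives $\sum_m(D_m)_+\le CM$. By Eq.(31), all but $CM/T$ documents are $T$-good and have $\pi_{h(m)}\ge e^{-T}N^{-d/2}$. At most $e^TN^{d/2}$ topics satisfy this inequality. Taking $T$ large proves (b). $\square$

**Proof of Corollary 1**

Let $B\in\mathcal B$. Its columns lie in the true plane, so they have the same stop-word probabilities as the true topics. If $\sum_hu_h=0$, the vector $Bu$ therefore vanishes on the stop words. The Cauchy–Schwarz inequality on the other words gives

$$\|Bu\|_{B\theta}^2\le\sum_{l\text{ not a stop word}}\ \sum_hB_{l,h}\frac{u_h^2}{\theta_h}=(1-\rho)\|u\|_\theta^2.$$

Hence the map $\theta\mapsto B\theta$ multiplies Fisher volume by a factor $j_B\le(1-\rho)^{d/2}$. The Fisher volume element of the simplex of proportions is $\prod_h\theta_h^{-1/2}d\theta$. Together with $\|\cdot\|_x\ge\|\cdot\|$, this also gives the bounds on the volume element used in Section 2.3.

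If $\theta\sim\mathrm{Dir}(a)$, the density of $B\theta$ with respect to Fisher volume is $f_{B,a}=\mathrm{Dir}(\theta\mid a)\prod_h\theta_h^{1/2}/j_B$. Eq.(4) becomes

$$\lambda(B,a)=\mathrm{KL}(f\|f_{B,a})-\langle\log j_B\rangle\ge-\frac d2\log(1-\rho).$$

Comparing this bound with Eq.(6) proves the corollary. $\square$
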